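# On the Iteration Complexity of Linesearch Interior-Point Newton Methods That Follow the Quasi-Central Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior-point Newton method of Argáez and Tapia reduces the perturbation parameter without testing dual feasibility. We study the cost of this omission for self-concordant objectives on the nonnegative orthant of $\mathbb R^n$. The method starts on the central path with duality gap $\Gamma$, and uses a constant reduction factor, a common primal-dual steplength and a fixed fraction to the boundary. If $\Gamma$ is below a constant, it is polynomial. If $\Gamma$ lies between constant multiples of $\log^2 n$ and $n^2$, it can need $2^{\Omega(\sqrt\Gamma)}$ Newton steps to reach constant accuracy, however the steplengths after the first are chosen. For a standard primal-dual barrier merit function, to which both results also apply, changing only the centrality test gives accuracy $\varepsilon$ in $O(\Gamma+n\log(4\Gamma/\varepsilon))$ steps.

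**Key words:** Interior-Point, Primal-Dual, Quasi-Central Path, Lower Bound, Self-Concordance.

## 1 Introduction

Argáez and Tapia [1] globalize the primal-dual Newton method of El-Bakry et al [2] with a weak notion of centrality. Their inner loop holds the perturbation parameter $\mu$ fixed until the constraints and the equations $x_iz_i=\mu$ are nearly satisfied. The gradient of the Lagrangian is not examined. They argue that this is an advantage and give a convergence theory, but no iteration bound.

In this work we ask how far that theory can be made quantitative. We take a favorable setting: the objective is convex and self-concordant, the only constraints are $x\ge0$, and the starting point is exactly central. For the method as specified in Section 2, the answer depends on the initial duality gap $\Gamma$.

1. If $\Gamma$ is below a constant, approximate dual feasibility is maintained automatically and the method is polynomial (Theorem 3.2).
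2. If $\Gamma/\log^2n\to\infty$ with $\Gamma\le n^3$, the worst case is superpolynomial. It is $2^{\Omega(\sqrt n)}$ from the central point with $\mu=1$, and $2^{\Omega(n)}$ for a gap of order $n^2$ (Theorem 4.1).
3. The centrality test is the cause. For a second merit function, which obeys the same lower bound, a test that includes the Newton decrement gives a bound polynomial in $n$, $\Gamma$ and $\log(1/\varepsilon)$ (Theorem 3.1). A test on the unscaled gradient of the Lagrangian does not (Corollary 5.1).

The lower bounds of Todd and Ye [3] and of Deza, Nematollahi and Terlaky [4] are polynomial in the number of inequalities. Those of Allamigeon et al [5, 6] are exponential, but require a doubly exponential reduction of the gap, so they are consistent with polynomial time. Wächter and Biegler [7] obtain outright failure from an infeasible start on a nonconvex problem. We know of no published bound that is superpolynomial in $n$ and $\log(\Gamma/\varepsilon)$ for a primal-dual Newton method started on the central path of a convex problem.

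Several ideas are borrowed. Megiddo and Shub [8] showed that interior trajectories near the boundary can imitate the simplex method. Our quadratic term iterates a tent map, in the tradition of the exponential parametric paths of Murty [9] and of Mairal and Yu [10]. The second merit function is of the type used by Armand, Gilbert and Jan-Jégou [11], and Theorem 3.1 adapts the usual long-step analysis of self-concordant barriers. The main work is to show that the method gets from the central path onto an exponentially long parametric path, and that its centering term cannot get it off again.

## 2 Formulation and algorithm

### 2.1 The problem and standard assumptions

We consider
$$\text{minimize } f(x)\quad\text{subject to } x\ge0, \tag{2.1}$$
with optimal value $f^*$. Write $\|h\|_x^2=h^T\nabla^2f(x)h$, and let $\|\cdot\|_x^*$ be the dual norm. Our assumptions are:

**A2.1:** (Self-concordance) $f\in C^3(\mathbb R^n)$, $\nabla^2f\succ0$, and $|\nabla^3f(x)[h,h,h]|\le2\|h\|_x^3$.

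**A2.2:** (Central start) $(x^0,z^0)>0$, $z^0=\nabla f(x^0)$, and $x_i^0z_i^0=\mu_0$ for all $i$. We put $\Gamma=n\mu_0$.

These imply that (2.1) has a unique solution $x^*$. We use the following facts [12, Section 4.1], in which $\eta=\|x'-x\|_x$.

- **(S1)** The remainder $f(x')-f(x)-\nabla f(x)^T(x'-x)$ is at least $\eta-\ln(1+\eta)$. It is at most $\eta^2$ if $\eta\le1/2$.
- **(S2)** If $\eta<1$, the norms at $x$ and $x'$ differ by a factor of at most $1/(1-\eta)$, and $\|\nabla f(x')-\nabla f(x)-\nabla^2f(x)(x'-x)\|_x^*\le\eta^2/(1-\eta)$.

By (S1), if $\|\nabla f(x)-\bar z\|_x^*=\theta\le1/2$, then
$$f(x')\ge f(x)+\bar z^T(x'-x)-\theta^2\quad\text{for all }x'. \tag{2.2}$$

### 2.2 Merit functions and centrality tests

Let $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, $e=(1,\dots,1)^T$, $r=\nabla f(x)-z$ and $g=x^Tz$. For $(x,z)>0$ and $\mu>0$, the Newton step solves
$$\nabla^2f(x)\Delta x-\Delta z=-r,\qquad Z\Delta x+X\Delta z=\mu e-XZe. \tag{2.3}$$
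Put $u=X^{-1}\Delta x$, $v=Z^{-1}\Delta z$, $\omega_i=x_iz_i/\mu$, and
$$\delta^2=\sum_i\frac{(1-\omega_i)^2}{\omega_i},\qquad D=\Delta x^T\big(\nabla^2f(x)+X^{-1}Z\big)\Delta x+\mu\delta^2 .$$

Up to a constant, the penalty term of [1] is $\Phi_\mu=\mu\sum_i(\omega_i-1-\ln\omega_i)$. It satisfies $\Phi_\mu\ge\max\{0,g/2-n\mu\}$. We consider the merit functions
$$M_\mu=f-x^Tz+\rho\,\Phi_\mu,\qquad \Psi_\mu=f-\mu\sum_i\ln x_i+\Phi_\mu .$$
The first is that of [1]. By (2.3), their derivatives along the Newton step are $-(\rho-\hat\rho)\mu\delta^2$ and $-D$, where $\hat\rho=(r^T\Delta x-x^T\Delta z)/(\mu\delta^2)$.

**Definition 2.1** *The weak test is $\delta^2\le\gamma$. The strong test is $D\le\min\{1,\mu\}/16$.*

The weak test is membership in the neighborhood of the quasi-central path in [1, Definition 5.1]. We use the strong test only with $\Psi_\mu$.

### 2.3 The algorithm

**Algorithm 2.1**

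**Step 0.** Choose $\beta,p,\gamma,\sigma,\tau\in(0,1)$, $\hat c>0$, an initial $\rho\ge3$, a merit function and a test. Start from $(x^0,z^0)$ and $\mu=\mu_0$.

**Step 1.** Replace $\mu$ by $\sigma\mu$.

**Step 2.** (Inner loop) While the test fails:

- **2.1** Solve (2.3).
- **2.2** Let $\tilde\alpha$ be the largest $\alpha\le1$ with $\alpha u_i,\alpha v_i\ge-\tau$ for all $i$.
- **2.3** If the merit function is $M_\mu$, replace $\rho$ by $\max\{\rho,\hat\rho+\hat c\}$.
- **2.4** Take the first $\alpha$ in $\tilde\alpha,p\tilde\alpha,p^2\tilde\alpha,\dots$ for which the merit function decreases by at least $\beta$ times its linearized decrease.
- **2.5** Add $\alpha(\Delta x,\Delta z)$ to $(x,z)$.

**Step 3.** Go to Step 1.

With $M_\mu$ and the weak test, this is the scheme of [1, Algorithm 5.1] with the parameter rules displayed above. There, one step precedes the first test of each inner loop. For large $n$ this makes no difference, since the weak test always fails just after Step 1.

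Throughout, $c$ and $C$ denote positive constants that depend only on the parameters of Step 0. The iterate after $k$ Newton steps is $(x^k,z^k)$, and a superscript $+$ denotes a value after one step.

## 3 Polynomial bounds

### 3.1 Basic estimates

**Lemma 3.1** *Suppose that $0<\alpha\le1$, $\alpha^2D\le1/4$ and $12\alpha^2(2+\delta^2)D\le\tau^2\mu$. Then $\alpha\le\tilde\alpha$. At this steplength, each of $f$, $x^Tz$, $\mu\sum\ln x_i$ and $\mu\sum\ln z_i$ is within $3\alpha^2(2+\delta^2)D$ of its linearization.*

*Moreover, with $\Psi_\mu$ and either test, every step lowers $\Psi_\mu$ by at least $c\min\{1,\mu\}$.*

**Proof.** We have $\mu\sum\omega_iu_i^2\le D$. Since $u_i+v_i=1/\omega_i-1$, we also have $\mu\sum\omega_iv_i^2\le2D$. As $1/\omega_i\le2+\delta^2$, it follows that
$$|\Delta x^T\Delta z|\le2D,\qquad \mu(\|u\|^2+\|v\|^2)\le3(2+\delta^2)D .$$
Hence $|\alpha u_i|,|\alpha v_i|\le\tau/2$. The first claims follow from (S1) and from $|\ln(1+s)-s|\le s^2$ for $|s|\le1/2$.

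Let $\check\mu=\min\{1,\mu\}$. When either test fails, $D\ge c\check\mu$, so $2+\delta^2\le CD/\check\mu$. Thus every $\alpha\le c\check\mu/D$ is admissible and gives sufficient decrease. The accepted steplength is at least $p$ times this bound, and the decrease is at least $\beta\alpha D$. ◇

**Definition 3.1** *An interior point is certified for $\mu$ if $\delta^2\le1$ and some $\bar z$ satisfies*
$$\mu/3\le x_i\bar z_i\le3\mu\ \text{ for all } i,\qquad (\|\nabla f(x)-\bar z\|_x^*)^2\le\min\{1/4,n\mu\}.$$

Observe that $\delta^2\le1$ implies $1/3\le\omega_i\le3$, and that the starting point is certified for $\mu_0$.

**Lemma 3.2** *If $(x,z)$ is certified for $\mu$, then $f(x)-f^*\le4n\mu$ and $\Phi_{\sigma\mu}(x,z)\le Cn\mu$. Moreover, for all $(x',z')>0$,*
$$\Psi_{\sigma\mu}(x',z')-\Psi_{\sigma\mu}(x,z)\ge\tfrac12x'^Tz'-Cn\mu .$$

**Proof.** By (2.2), $\bar z^Tx'\le f(x')-f(x)+4n\mu$. This gives the first claim. The second follows from the bounds on $\omega_i$. Since $\ln s\le s/6+1$,
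$$\sigma\mu\sum_i\ln(x_i'/x_i)\le\tfrac12\bar z^Tx'+n\mu\le\tfrac12\big(f(x')-f(x)\big)+3n\mu .$$
Now use $f(x')-f(x)\ge-4n\mu$ and $\Phi_{\sigma\mu}(x',z')\ge x'^Tz'/2-n\mu$. ◇

### 3.2 The strong test

**Theorem 3.1** *Assume A2.1 and A2.2, and let $0<\varepsilon\le\Gamma$. With $\Psi_\mu$ and the strong test, Algorithm 2.1 reaches $f-f^*\le\varepsilon$ within $C(\Gamma+n\ln(4\Gamma/\varepsilon))$ steps.*

**Proof.** Suppose the strong test holds, and take $\bar z=z+\Delta z$. Then $x_i\bar z_i=\mu(1-\omega_iu_i)$, where $|\omega_iu_i|\le\sqrt{\omega_i}/4\le1/2$. Also $\|\nabla f(x)-\bar z\|_x^*=\|\Delta x\|_x\le\sqrt D$. So every inner loop ends at a certified point.

By Lemmas 3.1 and 3.2, the inner loop for $\mu$ takes at most $C(n\mu+n)$ steps. Sum this over the loops until $4n\mu\le\varepsilon$. ◇

### 3.3 The weak test with a small initial gap

**Lemma 3.3** *For each $A$ there is $\Gamma_A>0$ with the following property. Let $\Gamma\le\Gamma_A$, and suppose that both endpoints of each of the first $k$ steps satisfy $g\le An\mu$, where $\mu$ is the value used in that step. Then $\|r\|_x^*\le5g$ at iterates $0,\dots,k$.*

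**Proof.** Write $|r|=\|r\|_{x^*}^*$. By (S2), it suffices to prove by induction that
$$\|x-x^*\|_{x^*}\le1/20,\qquad |r|\le4g .$$
By (S1) and the optimality of $x^*$, the first inequality holds whenever $f(x)-f^*$ is small enough. So both hold initially.

Since $\Delta z=r+\nabla^2f(x)\Delta x$, we have
$$\|\Delta x\|_x^2\le2\Delta x^T\Delta z+2|r|^2,\qquad g^+=(1-\alpha)g+\alpha n\mu+\alpha^2\Delta x^T\Delta z .$$
Hence $\|\alpha\Delta x\|_x^2\le2g^++2|r|^2$, and $\|x^+-x^*\|_{x^*}\le1/10$ if $\Gamma_A$ is small. Now (S2) gives $|r^+|\le(1-\alpha)|r|+2\alpha^2\|\Delta x\|_x^2$. Therefore
$$|r^+|-4g^+\le(1-\alpha)(|r|-4g)+4\alpha(|r|^2-n\mu)\le0,$$
provided $16A^2\Gamma_A\le1$. Finally, (2.2) gives $f(x^+)-f^*\le g^++2|r^+|^2$, which restores the bound $1/20$. ◇

**Theorem 3.2** *There is a constant $\Gamma_0>0$ such that the following holds under A2.1 and A2.2 when $0<\varepsilon\le\Gamma\le\Gamma_0$. With the weak test, Algorithm 2.1 reaches $f-f^*\le\varepsilon$ within $Cn\ln(4\Gamma/\varepsilon)$ steps for $\Psi_\mu$, and within $Cn^4\ln(4\Gamma/\varepsilon)$ steps for $M_\mu$.*

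**Proof.** We argue by induction over the inner loops. Suppose that the loop for $\mu$ begins at a point certified for $\mu/\sigma$. We first show that $g\le An\mu$ throughout the loop, for a constant $A$. For $\Psi_\mu$ this follows from Lemma 3.2.

For $M_\mu$, take $A\ge3/\sigma$ and put
$$W=(f-f^*-g+An\mu)/\rho+\Phi_\mu .$$
Initially $W\le(A/3+C)n\mu$, with $C$ independent of $A$. Steps decrease $W$, and raising $\rho$ does not increase it while $g\le An\mu$. At a point with $g>An\mu$ we would have $W>(A/2-1)n\mu$. This is impossible if $A\ge6(C+1)$.

For small $\Gamma_0$, Lemma 3.3 now gives $(\|r\|_x^*)^2\le n\mu\le1/4$ throughout the loop. A point that passes the weak test is therefore certified, with $\bar z=z$.

It remains to count the steps in the loop. For $\Psi_\mu$, Lemmas 3.1 and 3.2 give at most $Cn$. For $M_\mu$, equation (2.3) and $\delta^2>\gamma$ give
$$D\le(\sqrt\mu\,\delta+\|r\|_x^*)^2+\mu\delta^2\le Cn\mu\delta^2,\qquad |\hat\rho|\,\mu\delta^2\le\sqrt{n\mu D}+\sqrt{2gD}.$$
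Thus $\rho\le Cn$. By Lemma 3.1, every $\alpha\le c/(n^2\delta^2)$ is admissible and gives sufficient decrease. Each step then lowers $M_\mu$ by at least $c\mu/n^2$, and $W$ by at least $c\mu/n^3$. Since $0\le W\le Cn\mu$, there are at most $Cn^4$ steps. ◇

## 4 A family of hard problems

### 4.1 The lower bound

**Theorem 4.1** *Fix the parameters of Step 0, either merit function, and the weak test. There are constants $n_0$ and $C_*$ with the following property. Let $n\ge n_0$, let $m$ be an integer, and suppose that*
$$\log_2n\le m\le n/2,\qquad C_*m^2\le\Gamma\le n^3 .$$
*Then there are $f\in C^\infty(\mathbb R^n)$ and a starting point with gap $\Gamma$, satisfying A2.1 and A2.2, for which Algorithm 2.1 has*
$$f(x^k)-f^*>1/6\qquad\text{for all }k\le2^{m-1}.$$
*This remains true if, after the first step, the steplengths are arbitrary in $(0,\tilde\alpha]$ and each reduction replaces $\mu$ by an arbitrary number in $(0,\sigma\mu]$.*

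The proof has three stages. The first step lands where one direction has very large curvature. The iterates hardly move in that direction, but they keep passing the weak test, so $\mu$ becomes exponentially small. When they do move, they must follow a path with exponentially many turns. Below, $o(1)$ refers to $n\to\infty$, uniformly in $m$ and $\Gamma$.

### 4.2 The objective function

Let $\lambda=(1-\tau)/1000$ and $a_j=n^{-10}\lambda^j$. Let $S$ be the symmetric tridiagonal $m\times m$ matrix with zero diagonal and off-diagonal entries $4\lambda$. Define
$$Q=(I+S)^{-1}(I-S)\succ0,\qquad \pi(T)=\big(a_1(8T-2),-2a_2,\dots,-2a_m\big)^T,\qquad y(T)=(I-S)^{-1}\pi(T).$$
The derivative $\dot y$ is constant, and $\|\dot y\|_1\le16a_1\le n^{-10}$.

For a number $K>0$, let $\phi(T)=T-\ln T$ when $T\ge e^{-K}$. Extend $\phi$ to $\mathbb R$ so that $(\phi'')^{-1/2}$ is smooth, positive and 1-Lipschitz. Then $\phi$ is self-concordant.

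Write $x_B=(x_1,\dots,x_m)^T$, $N=n-m$, $t=\sum_{i>m}x_i$ and $T=t-b$. The numbers $K$ and $b>0$ are chosen in Lemma 4.1. Our objective is
$$f(x)=\phi(T)+\tfrac12\big(x_B-y(T)\big)^TQ\big(x_B-y(T)\big)+\tfrac12\sum_{i>m}(x_i-t/N)^2 . \tag{4.1}$$
It satisfies A2.1. Taking $T=1$, $x_B=0$ and equal remaining coordinates shows that $f^*\le1+o(1)$. Since $f\ge\phi(T)$ and $\phi(1/2)>1.19$,
$$f(x)-f^*>1/6\quad\text{whenever }T<1/2. \tag{4.2}$$

### 4.3 The Newton equations

Our starting point is symmetric in the last $N$ coordinates, and so are all the iterates. Let $\zeta$ be the common value of $z_i$ for $i>m$. For $T\ge e^{-K}$, eliminating $\Delta\zeta$ from (2.3) gives
$$\Big(\frac1{T^2}+\frac\zeta t\Big)\Delta T=\frac1T-1+\frac{N\mu}t+G,\qquad G=\dot y^T(z_B+\Delta z_B). \tag{4.3}$$

Put $w_i=x_iz_i$. For $j\le m$, put
$$s_j=x_j+z_j,\qquad d_j=x_j-z_j,\qquad \chi_j=2(w_j-\mu)/s_j,$$
and let $E=\max_j|\chi_j|$. The first $m$ components of $r$ are affine in $(x,z)$ and vanish initially. They therefore vanish along the whole polygon through the iterates. This fact and the second equation of (2.3) read
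$$d=Ss+\pi(T),\qquad \Delta s_j=(d_j/s_j)\Delta d_j-\chi_j . \tag{4.4}$$

The identity $s_j^2=d_j^2+4\mu+2s_j\chi_j$ gives $s_j\le|d_j|+2\sqrt\mu+2E$. Since $\|S\|_\infty\le8\lambda\le1/2$, we obtain
$$\|s\|_\infty\le4E+4\sqrt\mu+2\|\pi(T)\|_\infty,\qquad \|\Delta d\|_\infty\le16\lambda E+n^{-10}|\Delta T| . \tag{4.5}$$
Also, $|\Delta x_j|$ and $|\Delta z_j|$ are at most $|\Delta d_j|+|\chi_j|/2$.

### 4.4 The first step

Let $\mu_0=\Gamma/n\in[1/n,n^2]$ and $\Lambda=N\mu_0\in[\Gamma/2,\Gamma]$. Observe that $\Lambda\to\infty$.

**Lemma 4.1** *There is a constant $c_0>0$ such that, for $K=c_0\Gamma$ and large $n$, one can choose $b\ge\Lambda/3$ and a starting point satisfying A2.2 whose first step ends with*
$$T=e^{-K},\qquad \zeta\le3,\qquad (1-\tau)^2\mu_0\le w_i\le\mu_0\quad(1\le i\le n).$$

**Proof.** We parameterize the construction by the initial value $T_0\in[\Lambda^{2/3},\Lambda/2]$ of $T$. Let $x_B$ minimize the second term of (4.1) minus $\mu_0\sum_{j\le m}\ln x_j$, and put $z_j=\mu_0/x_j$. Set
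$$\zeta=1-1/T_0-\dot y^Tz_B,\qquad t=\Lambda/\zeta,\qquad b=t-T_0 .$$
For $\mu=\sigma\mu_0$ we have $E\le\sqrt{\mu_0}$. By (4.5), $x_j$ and $z_j$ lie in $[c\sqrt{\mu_0},C\sqrt{\mu_0}]$ for $j\le m$. Hence $\zeta=1+o(1)$, $b\ge\Lambda/3$, and A2.2 holds. This point and its Newton step depend continuously on $T_0$ and do not depend on $K$.

We have $u+v=(\sigma-1)e$ and $\mu_0u^Tv=\|\Delta x\|_x^2\ge0$. Thus
$$\|u\|^2+\|v\|^2\le n,\qquad \|\Delta x\|_x^2\le\Gamma .$$
It follows that $G=o(1)$, and (4.3) gives $\Delta T=(\sigma-1+o(1))\Lambda$. In particular, $v_i=o(1)$ for $i>m$. By (4.5), all $|u_i|$ and $|v_i|$ are at most $C$, so $\tilde\alpha\ge c$.

Next, $\mu\delta^2=(1-\sigma)^2\Gamma$ and $|x^T\Delta z|\le\Gamma$. So $\rho\le C$, and either merit function has derivative at most $-c_1\Gamma$. Suppose that a steplength $\alpha\le\tilde\alpha$ leads to $T=e^{-K}$. The merit function there exceeds its linearization by at most
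$$C_1\alpha^2\Gamma+K+\ln\Gamma, \tag{4.6}$$
where the last two terms bound the contribution of $\phi$.

Fix an integer $l$ with $p^l\le\min\{1/4,(1-\beta)c_1/(2C_1)\}$, and put $\alpha_0=p^l\tilde\alpha$. Then $\alpha_0\ge c_2$ for a constant $c_2>0$. Take $c_0=(1-\beta)c_1c_2/4$.

The quantity $T_0+\alpha_0\Delta T$ is negative at $T_0=\Lambda^{2/3}$ and exceeds $\Lambda/5$ at $T_0=\Lambda/2$. Choose $T_0$ so that it equals $e^{-K}$. By (4.6), $\alpha_0$ gives sufficient decrease for large $n$.

Every earlier trial steplength is at least $\alpha_0/p$ and leads to $T\le-1$. There $f\ge\phi(T)\ge e^K-1$ by convexity. On the other hand, $f(x^0)\le f^*+\Gamma$, and the other terms of the merit function change by at most $C\Gamma$. So these trials are rejected, and $\alpha_0$ is the accepted steplength.

Finally, the factors $1+\alpha_0u_i$ and $1+\alpha_0v_i$ are at least $1-\tau$ and have sum at most 2. This gives the bounds on $w_i$. The bound on $\zeta$ follows from $v_i=o(1)$ for $i>m$. ◇

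## 5 Proof of the lower bound

Clearly $f(x^0)-f^*>1/6$. Let $k_1$ be the first index $k\ge1$ at which $T\ge1/2$. By (4.2), we may assume that $k_1$ is finite, and we must show that $k_1>2^{m-1}$. From now on we use only that $0<\alpha\le\tilde\alpha$.

### 5.1 Premature reduction of the perturbation parameter

Let $R=\max\{E,|w_n-\mu|\}$.

**Lemma 5.1** *At each iterate $1\le k<k_1$, we have $T\ge e^{-K}$, $\zeta\le3$, $R\le Cn^2$, $G=o(1)$ and $0<\Delta T\le3T$. Moreover, before $\mu$ is next reduced,*
$$R^+\le\max\{(1-\alpha/4)R,\ \Delta T\}. \tag{5.1}$$

**Proof.** We argue by induction. A reduction of $\mu$ raises $R$ by at most $\mu+\sqrt\mu$. Indeed, if $w_j\ge\mu$, then $s_j\ge2\sqrt\mu$. If $w_j<\mu$, the new $\chi_j$ lies between the old one and $\sqrt\mu$. These increments sum to at most $Cn^2$. So Lemma 4.1 and (5.1) at the earlier iterates give $R\le Cn^2$.

By (4.5), $|G|\le n^{-7}(1+|\Delta T|)$. Since $t\ge b\ge\Lambda/3$, we have $N\mu/t\le3$. Equation (4.3) now gives $|\Delta T|\le3T$, then $G=o(1)$, and then $\Delta T>0$. Consequently $\zeta^+\le(1-\alpha)\zeta+\alpha N\mu/t\le3$.

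To prove (5.1), first fix $j\le m$ and drop the subscript. We have
$$\chi^+=\frac{(1-\alpha)s\chi+2\alpha^2\Delta x\Delta z}{s^+}.$$

*Case 1: $|\Delta d|>|\chi|/10$.* Both $s$ and $\alpha|\Delta x|$ are at most $s^+/(1-\tau)$. Hence, by (4.5) and the choice of $\lambda$,
$$|\chi^+|\le\frac{2|\chi|+2|\Delta d|}{1-\tau}\le\frac{22|\Delta d|}{1-\tau}\le\max\{3E/4,\ \Delta T\}.$$

*Case 2: $|\Delta d|\le|\chi|/10$.* By (4.4), $\alpha\Delta s=-\vartheta\chi$ with $0.9\alpha\le\vartheta\le1.1\alpha$, and $0\le4\Delta x\Delta z\le(\Delta s)^2$. If $\chi>0$, then $\chi\le s/2$, and
$$0\le\frac{\chi^+}\chi\le\frac{1-\alpha+\vartheta^2/4}{1-\vartheta/2}\le1-\frac\alpha4 .$$
If $\chi\le0$, the two terms in $\chi^+$ have opposite signs and $s^+\ge\max\{s,\alpha\Delta s\}$. Hence $|\chi^+|\le\max\{1-\alpha,0.55\}|\chi|\le(1-\alpha/4)|\chi|$.

For the last $N$ coordinates, $u_n=\Delta T/t$ lies in $(0,1/4]$, and
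$$w_n^+-\mu=(1-\alpha-\alpha^2u_n-\alpha^2u_n^2)(w_n-\mu)-\alpha^2u_n^2\mu .$$
Its absolute value is at most
$$(1-\alpha/2)|w_n-\mu|+\alpha u_n^2\mu\le\max\{(1-\alpha/4)|w_n-\mu|,\ 4u_n^2\mu\}.$$
Since $4u_n^2\mu\le\Delta T$ for large $n$, (5.1) follows. ◇

Let $\bar\mu=2^{-Lm}$. The constant $L\ge3$ depends only on $\tau$ and is fixed in Lemma 5.5.

**Lemma 5.2** *If $C_*$ is large enough, some iterate $k_0$ with $1\le k_0<k_1$ has $T\le e^{-K/2}$, $\mu\le\bar\mu$, and $w_j\le3\bar\mu$ for all $j\le m$.*

**Proof.** Measure time by the sum of the steplengths after the first step. Since $T^+\le(1+3\alpha)T$, up to time $K/6$ we have $T\le e^{-K/2}$ and $\Delta T\le3e^{-K/2}\le\bar\mu^2$. In particular, iterate $k_1$ occurs after that time.

During this period, (5.1) shows that an inner loop reaches $R\le\bar\mu^2$ within time $4\ln(Cn^2/\bar\mu^2)+1\le Cm$, unless it ends sooner. By (4.5), we then have $|w_i-\mu|\le Cn\bar\mu^2$ for all $i$.

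If $\mu\ge\bar\mu$, this implies the weak test. There are at most $Cm$ such loops, so together they take time at most $Cm^2$.

Within further time $Cm$, the first loop with $\mu<\bar\mu$ either passes the weak test or reaches $R\le\bar\mu^2$. In both cases $w_j\le3\bar\mu$. The total time is at most $Cm^2$. This is below $K/6=c_0\Gamma/6$ when $C_*$ is large. ◇

### 5.2 The iterates remain near the boundary

For $k_0\le k<k_1$, equation (4.3) and Lemma 5.1 give
$$\Delta T=(1+o(1))\,T(1-T). \tag{5.2}$$

We now change units. For $j\le m$, divide $x_j,z_j,s_j,d_j,\chi_j$ and their increments by $a_j$, and divide $w_j$ by $a_j^2$, keeping the same names. The perturbation parameter in coordinate $j$ becomes
$$\mu_j=\mu/a_j^2\le\nu:=(2^{20-L}\lambda^{-2})^m .$$
The second equation of (4.4) is unchanged. With $s_0=2T$, $s_{m+1}=0$ and $\kappa=4\lambda^2\le1/100$, the first becomes
$$d_j=4s_{j-1}-2+\kappa s_{j+1}\qquad(1\le j\le m). \tag{5.3}$$

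**Definition 5.1** *A point of the polygon through iterates $k_0,\dots,k_1$ is tight if $w_j\le10^{-3}$ for all $j\le m$.*

At a tight point, $|d_j|\le s_j\le|d_j|+0.07$. Thus (5.3) approximately iterates the map $d\mapsto4|d|-2$.

**Lemma 5.3** *At a tight point, $s_j+1\le5(s_{j-1}+1)$ for $1\le j\le m+1$. If $s_j\le1$ for some $1\le j\le m$, then $0.22\le s_i\le0.75$ for all $0\le i<j$.*

**Proof.** By (5.3), $s_j+1\le4(s_{j-1}+1)+\kappa s_{j+1}$. Backward induction gives the first claim. If $s_j\le1$, then $s_{j+1}\le9$, and so $4s_{j-1}=2+d_j-\kappa s_{j+1}\in[0.91,3]$. Repeat this argument with $j-1$. ◇

**Lemma 5.4** *Consider a tight iterate $k_0\le k<k_1$ with $|\chi_i|\le1/8$ for all $i\le m$. Then $|\Delta d_j|+1\le5^j$ for $1\le j\le m$. If $s_j\le1$, then $|\Delta d_j|\ge1/2$, and $\Delta d_j$ has the sign of $\prod_{1\le i<j}d_i$.*

**Proof.** Put $V_j=|\Delta d_j|+1$ and $V_{m+1}=0$. Equations (4.4) and (5.3) give $V_{j+1}\le4V_j+\kappa V_{j+2}$. Hence $V_{j+1}\le5V_j$ by backward induction. Also $V_1\le8\Delta T+1+5\kappa V_1$, so $V_1\le5$ by (5.2).

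Suppose that $s_j\le1$. By Lemma 5.3, $T\in[0.11,0.375]$. Thus $8\Delta T\ge3/4$ and $\Delta d_1\ge3/4-25\kappa\ge1/2$. For $1\le i<j$, we have $|d_i|/s_i=(1-4w_i/s_i^2)^{1/2}\ge0.9$. If $|\Delta d_i|\ge1/2$, then
$$\big|\Delta d_{i+1}-4(d_i/s_i)\Delta d_i\big|\le\tfrac12+25\kappa V_i\le\tfrac74|\Delta d_i| .$$
The second claim follows by induction on $i$. ◇

If $x_j$ and $z_j$ were both of order $\mu_j$, the centering term could throw the iterate far from the boundary. The fixed fraction $\tau$ rules this out.

**Lemma 5.5** *If $L$ is large enough, the entire polygon from iterate $k_0$ to iterate $k_1$ is tight.*

**Proof.** Iterate $k_0$ is tight because $w_j\le3\nu$. There $s_0<0.22$, so Lemma 5.3 gives $s_j>1$ for $1\le j\le m$. We prove by induction on $k$, for $k_0\le k<k_1$, that
$$\mu_j/s_j\le10^{-4}5^{-m}\qquad(1\le j\le m) \tag{5.4}$$
at iterate $k$, and that the following segment is tight.

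*Inequality (5.4) at a tight iterate implies that the following segment is tight.* We have $|\chi_j|\le\max\{\sqrt{w_j},2\mu_j/s_j\}\le1/8$, so Lemma 5.4 applies.

If $w_j\ge\mu_j$, then $u_j+v_j\le0$. By the arithmetic-geometric mean inequality, the product $x_jz_j$ never exceeds $w_j$ on the segment.

If $w_j<\mu_j$, the product is at most $\mu_j+\max\{0,\Delta x_j\Delta z_j\}$. Here
$$4\Delta x_j\Delta z_j=(\Delta s_j)^2-(\Delta d_j)^2\le|\chi_j|\big(2|\Delta d_j|+|\chi_j|\big)\le4\cdot5^m\mu_j/s_j .$$
So the product is at most $\nu+10^{-4}\le10^{-3}$.

*The induction hypothesis implies (5.4) at iterate $k$.* Fix $j$. If $s_j>1/8$, then $\mu_j/s_j\le8\nu$, which suffices. Otherwise, let $l,\dots,k$ be the maximal run of consecutive iterates ending at $k$ with $s_j\le1/8$. Then $l>k_0$, and therefore $s_j\ge2s_*$ at iterate $l$, where $s_*=(1-\tau)/16$.

On the polygon from $l$ to $k$, Lemma 5.3 gives $|d_i|\ge0.15$ for $1\le i<j$. So these numbers keep their signs. By Lemma 5.4, $\Delta d_j$ has a single sign at iterates $l,\dots,k-1$. We assume that it is positive; otherwise interchange $x_j$ and $z_j$ in what follows.

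Let $\theta$ be $5^{-m}$ times the value of $\mu_j$ at iterate $k$, and drop the subscript $j$. At iterates $l,\dots,k-1$ we have $x,z\le1/8\le\Delta d/4$. Since $\mu$ never increases, we also have $\mu\ge\theta\Delta d$. Therefore
$$\Delta x=\frac{x(\Delta d-z)+\mu}{s}\ge\frac{3\Delta d}{4s}(x+\theta),\qquad -\Delta z=\frac{z(\Delta d+x)-\mu}{s}\le\frac{5\Delta d}{4s}\,z .$$
Thus $x$ increases. Moreover, a step that multiplies $z$ by $1-\vartheta$, with $0\le\vartheta\le\tau$, multiplies $x+\theta$ by at least $1+\vartheta/2$.

Define $q\in(0,1)$ by $(1+\tau/2)(1-\tau)^q=1$. By concavity of the logarithm, $(1+\vartheta/2)(1-\vartheta)^q\ge1$ on $[0,\tau]$. Hence $(x+\theta)z^q$ is nondecreasing along the run.

At iterate $l$, either $x\ge s_*$ or $z\ge s_*$. So at iterate $k$, either $s\ge s_*$ or $(s+\theta)s^q\ge\theta s_*^q$. In the latter case, $s^q\ge s_*^q/2$ or $s^{1+q}\ge\theta s_*^q/2$. In all cases $s\ge c\,\theta^{1/(1+q)}$, and so
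$$\mu/s=5^m\theta/s\le C\,5^m\nu^{q/2},$$
where $C$ depends only on $\tau$. For large $L$, this proves (5.4). ◇

### 5.3 Counting the steps

**Proof of Theorem 4.1.** Call an arc of the tight polygon a *sweep of level $j$* if $d_j\le-1$ at one end and $d_j\ge1$ at the other. By (5.3) and Lemma 5.3, $d_1\le-1$ at iterate $k_0$ and $d_1\ge2$ at iterate $k_1$. So the whole polygon is a sweep of level 1.

Consider a sweep of level $j<m$. At both ends $s_j\ge1$, so $d_{j+1}\ge2$. At an intermediate point $d_j=0$. There $s_j\le0.07$ and $s_{j+2}\le27$, so
$$d_{j+1}\le0.28-2+0.27\le-1 .$$
The sweep therefore splits into a downward and an upward sweep of level $j+1$.

It follows that the polygon consists of $2^{m-1}$ consecutive sweeps of level $m$, in alternating directions. Since $d_m$ is affine on each Newton step, $k_1-k_0\ge2^{m-1}$. ◇

**Corollary 5.1** *Let $\operatorname{tol}(\mu)$ be any positive nondecreasing function. Theorem 4.1 remains true if the inner loop ends when both the weak test and $\|\nabla f(x)-z\|_2\le\operatorname{tol}(\mu)$ hold.*

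**Proof.** Change variables by multiplying $x_i$ and dividing $z_i$ by a number $\Theta$, for all $i>m$. This preserves A2.1, A2.2, the Newton iteration, the linesearch and the weak test.

At iterates $1\le k<k_1$, the first $m$ components of $r$ vanish, and the others now have absolute value at most $(e^K+4)/\Theta$. For large $\Theta$, the added test therefore holds whenever $\mu\ge\bar\mu$. For $\mu<\bar\mu$ it can only delay a reduction, which the proofs above allow. ◇

## 6 Summary and Concluding Remarks

We have shown that Algorithm 2.1 can ignore dual feasibility when the initial gap is below a constant, but loses polynomiality when the gap grows faster than $\log^2n$. From the central point with $\mu_0=1$ and with the merit function $\Psi_\mu$, the weak test can require $2^{\Omega(\sqrt n)}$ steps to reach accuracy $1/6$. The strong test requires $O(n\log n)$, and it needs only the Newton step at the current point.

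We have not settled the range of gaps between a constant and order $\log^2n$. The hard problem is tuned to the parameters of the first step, so it says nothing about typical behavior. The proof also needs a common primal-dual steplength and a fraction to the boundary that stays away from 1. In particular, it does not cover the rule $\tau_k\to1$ used in the experiments of [1].
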